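# The speed of convergence to the efficient normal law: balancing weights and lower bounds under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Consistency and Learning Rates
3. Asymptotic Normality and the Gaussian Bridge
4. Lower Bounds

## 1 Introduction

We observe $N$ independent and identically distributed units. A unit has **covariates** $X\in[0,1]^d$, a **treatment indicator** $T\in\{0,1\}$ and a real **potential outcome** $Y=Y(1)$, which is seen only if $T=1$. We assume **unconfoundedness**, $Y\perp T\mid X$, and write

$$\pi(x)=\mathbf P[T=1\mid X=x],\qquad F_t(x)=\mathbf P[Y\le t\mid X=x].$$

The target is $F(t)=\mathbf P[Y\le t]$. We estimate it by

$$\hat F(t)=\frac1N\sum_{i=1}^N T_iw_i\mathbf 1_{\{Y_i\le t\}}. \tag{1.1}$$

The benchmark is the sample mean $\bar\xi_t$ of the oracle variable

$$\xi_t=F_t(X)+\frac{T}{\pi(X)}\big(\mathbf 1_{\{Y\le t\}}-F_t(X)\big).$$

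The variance of $\xi_t$ is the **efficiency bound** of [Hah98],

$$\sigma^2(t)=v(t)+\mathbf{Var}[F_t(X)],\qquad v(t)=\mathbf E\Big[\frac{F_t(X)(1-F_t(X))}{\pi(X)}\Big].$$

Building on [WZ19], Scheffel [Sch23, Theorem 3.5] states that (1.1) with balancing weights is asymptotically normal. The argument uses the regression rates of Lipschitz functions, needs $d=1$, and gives no speed. We ask how fast the efficient normal law can be approached, in any dimension and by any estimator.

### The results

Let $C^u_L$ be the Hölder ball on $[0,1]^d$. Its functions have derivatives up to order $\lceil u\rceil-1$ bounded by $L$, and those of top order are Hölder with exponent $u+1-\lceil u\rceil$ and constant $L$.

Fix $\alpha,\beta>0$, $L\ge2$ and $0<\eta\le1/8$. The model $\mathcal P$ consists of all laws with

$$\pi\ge\eta,\qquad \pi\in C_L^\beta,\qquad F_t\in C_L^\alpha\quad\text{for all }t.$$

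The law of $X$ on the cube is arbitrary. Let $\mathcal P_t$ be the part of $\mathcal P$ with $v(t)\ge\eta$.

For a possibly randomized estimator $\hat\psi$ of $F(t)$ we study the **Berry–Esseen distance** and the **linearization remainder**,

$$D(\hat\psi,\mathbf P)=\sup_z\Big|\mathbf P\big[\sqrt N(\hat\psi-F(t))\le z\sigma(t)\big]-\Phi(z)\Big|,\qquad \Delta^2(\hat\psi,\mathbf P)=N\,\mathbf E(\hat\psi-\bar\xi_t)^2 .$$

With $\rho_u=2u/(2u+d)$, define

$$\rho=\min\Big\{\frac12,\ \frac{2(\alpha+\beta)-d}{2(\alpha+\beta)+2d},\ \rho_\alpha,\ \rho_\beta\Big\},\qquad \rho^*=\min\Big\{\frac{2(\alpha+\beta)-d}{2(\alpha+\beta)+d},\ \rho_\alpha,\ \rho_\beta\Big\}.$$

For each $\nu\in(0,1)$ we construct weights in $[0,2/\eta]$ that use no outcomes. Let $\hat F_\nu$ be the resulting estimator (1.1). Constants $c,C>0$ depend only on $d,\alpha,\beta,L,\eta,\nu$, and $N$ is large throughout.

**Theorem 1.1.** *Let $\alpha+\beta>d/2$ and $t\in\mathbb R$.*

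*(a) If $0<\nu\le\rho$ and $\nu<1/2$, then*
$$\sup_{\mathbf P\in\mathcal P_t}D(\hat F_\nu(t),\mathbf P)\le CN^{-\nu}.$$
*If $\rho=1/2$, this also holds for $\nu=1/2$ over those laws in $\mathcal P_t$ under which $X$ has a density with values in $[\eta,1/\eta]$.*

*(b) Suppose that $\beta\ge\min\{d/2,\ \alpha/2-d/4\}$. For every estimator $\hat\psi$ there is $\mathbf P\in\mathcal P_t$, with $X$ uniform, such that*
$$D(\hat\psi,\mathbf P)\ge cN^{-\rho}.$$

**Theorem 1.2.** *Let $\alpha+\beta>d/2$.*

*(a) If $0<\nu\le\rho^*$, then for all $\mathbf P\in\mathcal P$*
$$\sup_t\Delta^2(\hat F_\nu(t),\mathbf P)\le CN^{-\nu},\qquad \mathbf E\sup_t\sqrt N\,|\hat F_\nu(t)-\bar\xi_t|\le CN^{-\nu/2}\sqrt{\log N}.$$
*Moreover, $\sqrt N(\hat F_\nu-F)$ converges in $\ell^\infty(\mathbb R)$ to the centered Gaussian process with covariance $\mathbf{Cov}(\xi_s,\xi_t)$.*

*(b) For every $t$ and every estimator $\hat\psi$ there is $\mathbf P\in\mathcal P_t$, with $X$ uniform, such that $\Delta^2(\hat\psi,\mathbf P)\ge cN^{-\rho^*}$.*

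The proof of Theorem 1.1(b) also shows that the worst-case distance stays away from zero if $\alpha+\beta\le d/2$.

In the Lipschitz case $\alpha=\beta=1$, the best possible worst-case distances are as follows.

| $d$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| distance | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/10}$ | does not tend to $0$ |

Only the upper bound for $d=1$ uses the density condition. Under that condition and for $\alpha=\beta$, the classical rate $N^{-1/2}$ is attainable exactly when $\alpha\ge d$. Mere convergence needs only $\alpha>d/4$.

There are some limitations. If $\beta<\min\{d/2,\alpha/2-d/4\}$, Theorem 1.1(a) remains valid, but we do not determine the optimal distance. The distance $D$ uses the true $\sigma(t)$. Our weights need $\alpha,\beta,\eta$, and they differ from those of [Sch23]: the objective is quadratic and the constraints are cross-fitted.

### Earlier work

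The first-order threshold is known. Root-$N$ estimation needs $\alpha+\beta\ge d/2$ [RTLV09]. For $\alpha+\beta>d/2$ and a covariate density bounded above and below, the higher-order estimators of [LMNR17] are efficient.

Closest to Theorem 1.2 is [NR18]. For a basis of size $K$, Newey and Robins propose

$$\sqrt N K^{-(\alpha+\beta)/d}+K^{-\alpha/d}+K^{-\beta/d}+\sqrt{K/N}$$

as a candidate for the optimal remainder of series estimators. For the mean with missing data they reach it under additional restrictions. The same bias and variance terms occur in [LMNR17]. The minimum over $K$ has order $N^{-\rho^*/2}$. Theorem 1.2 thus shows that, in mean square, their candidate is optimal among all estimators.

Closest to Theorem 1.1 are normal approximation bounds for particular procedures: averaged derivatives [Rob95], debiased machine learning [CNS23] and matching [SBBP24]. The general bound of [CNS23] contains the nuisance errors and $\sqrt N$ times their product. At the Lipschitz regression rates this product term is $N^{-1/6}$ for $d=1$ and does not vanish for $d\ge2$.

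Second-order expansions for treatment effects appear in [IL05]. Second-order lower bounds for the quadratic risk are known in partially linear models [GH00] and for experimental designs [Cyt26]. We know of no earlier lower bound for $D$ or $\Delta$ over all estimators in the regime $\alpha+\beta>d/2$.

### The algorithm

Put $r=\lceil\alpha\vee\beta\rceil$, $\beta_1=\beta\wedge1$ and $\ell_N=N^{(2+d/\beta_1)\varepsilon}$. Fix $\varepsilon>0$ so small that

$$3\varepsilon\le\nu,\qquad \ell_N^2\le N^{1-\nu},\qquad\text{and}\qquad \ell_N\le N^{1/2-\nu}\ \text{ if }\nu<1/2. \tag{1.2}$$

Among the numbers $2^{-k}$, let $h$ be the smallest with $h^{-d}\le N^{1-\nu}$, and let $H$ be the largest with $H^{\beta_1}\le N^{-\varepsilon}$. Then $1/N\le h\le H$. A quantity is **negligible** if it is $O(N^{-A})$ for every $A$.

#### Regression Basis

Let $B(x)\in\mathbb Z^p$ list the monomials of degree less than $r$ in the integer vector $\lfloor N^rx\rfloor$. The **leverage** of unit $i$ in a set $A$ of units is

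$$B(X_i)^\top\Big(\sum_{j\in A}B(X_j)B(X_j)^\top\Big)^{+}B(X_i).$$

We form groups of small leverage by the outlier removal idea of [DV04]. Visit the dyadic cubes of side $h,2h,\dots,H$, in this order. While a cube contains $n'\ge2N^{2\varepsilon}$ ungrouped units, do the following.

1. Start from these $n'$ units. Delete, one at a time, units whose current leverage exceeds $N^\varepsilon/n'$.
2. Declare the survivors a group $g$. The deleted units remain ungrouped.

Write $n_g$ for the size of $g$ and $h_g$ for the side of its cube.

**Lemma 1.1.** *For every configuration of covariates there are at most $CN^{1-\nu}$ groups and at most $C\ell_N$ ungrouped units. Each group has $n_g\ge N^{2\varepsilon}$ and leverages at most $N^\varepsilon/n_g$. For fixed $u>0$,*
$$\sum_g n_gh_g^u\le C_u(Nh^u+\ell_N). \tag{1.3}$$
*If $X$ has a density in $[\eta,1/\eta]$, then outside an event of negligible probability all units are grouped and all $h_g$ equal $h$.*

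**Proof.** The Gram matrix has integer entries. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. It is therefore an integer in $[1,N^C]$.

Deleting a unit of leverage $l<1$ multiplies this product by $1-l$. Deleting a unit of leverage $1$ lowers the rank, which happens at most $p$ times. So one round deletes at most

$$C(n'N^{-\varepsilon}\log N+1)\le n'N^{-\varepsilon/2}$$

units. Thus $n_g\ge n'/2$, and a cube needs at most $2/\varepsilon$ rounds. There are at most $2h^{-d}$ cubes, and at most $2N^{2\varepsilon}H^{-d}\le C\ell_N$ units remain at the end.

At a side $h'>h$, at most $2N^{2\varepsilon}(h'/2)^{-d}$ units are still available. These sides contribute at most $CN^{2\varepsilon}\sum_{h'}(h')^{u-d}$ to (1.3). For $u<d$ this is at most $C_uN^{2\varepsilon}h^{u-d}\le C_uNh^u$. For $u\ge d$ it is at most $CN^{2\varepsilon}\log N\le C\ell_N$.

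Now assume the density bounds. By the Chernoff and Hoeffding inequalities, the following holds up to negligible probability. Every cube of side $h$ contains $n'\ge cN^\nu$ units, and the Gram matrix of the monomials in its rescaled coordinates is at least $cn'I$. Rounding moves these coordinates by at most $N^{-r}/h\to0$. Hence all leverages are at most $C/n'$, and no unit is deleted. □

Fix a group $g$. Let $V_g\subset\mathbb R^g$ be the span of the coordinates of $B$. An orthonormal basis of $V_g$ gives vectors $\phi_i$, $i\in g$, with

$$\sum_{i\in g}\phi_i\phi_i^\top=I,\qquad |\phi_i|^2\le N^\varepsilon/n_g\le N^{-\varepsilon}. \tag{1.4}$$

Let $f$ lie in a Hölder ball of order $u\le r$. Evaluate a Taylor polynomial of $f$ at the rounded covariates. Since $N^{-r}\le h_g^u$, this gives

$$\min_{y\in V_g}\max_{i\in g}|f(X_i)-y_i|\le Ch_g^u. \tag{1.5}$$

Put $J=\lceil r/\varepsilon\rceil$ and $M=J+3$. Split $g$ into **folds** $I_l$, indexed modulo $M$, such that

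$$G_l:=\sum_{i\in I_l}\phi_i\phi_i^\top\succeq I/(2M)\qquad\text{for all }l.$$

Such a split exists, because independent uniform labels give $\mathbf E\|G_l-I/M\|_F^2\le\sum_i|\phi_i|^4\le pN^{-\varepsilon}$. We fix one as a function of the covariates. The least squares fit from fold $l$ is

$$(\Pi_ly)_i=\phi_i^\top G_l^{-1}\sum_{j\in I_l}\phi_jy_j,\qquad i\in g.$$

#### Objective Function

We keep the weights close to nearly unbiased estimates of $1/\pi$. Define

$$\Gamma_\mu(y_1,\dots,y_J)=\mu\sum_{j=0}^J\prod_{k=1}^j(1-\mu y_k),\qquad\text{so that}\qquad \Gamma_\mu(y,\dots,y)=\frac{1-(1-\mu y)^{J+1}}{y}. \tag{1.6}$$

Let $\bar T_l$ be the treated fraction of $I_l$, and put $\mu_l=1/(\bar T_l\vee\eta)$. The **base weight** of $i\in I_l$ is

$$q_i=\Gamma_{\mu_{l+2}}\big((\Pi_{l+3}T)_i,\dots,(\Pi_{l+J+2}T)_i\big).$$

It uses no treatment indicator from $I_l$ or $I_{l+1}$. Expanding an inverse in a geometric series is the device of [LMNR17]. Estimating powers by products over separate folds is proposed in [NR18].

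#### Constraints

The base weights leave the imbalance $\delta_l=\sum_{i\in I_l}(1-T_iq_i)\phi_i$ in fold $l$. We require the next fold to repair it.

**Problem 1.1.**

$$\begin{aligned}&\text{minimize}&&\sum_{i\in g}T_i(w_i-q_i)^2\\ &\text{subject to}&&0\le w_i\le2/\eta&&\text{for all treated }i\in g,\\ &&&\sum_{j\in I_{l+1}}T_j(w_j-q_j)\phi_j=\delta_l&&\text{for all }l.\end{aligned}$$

Ungrouped units, and the units of a group whose problem is infeasible, get weight $1$. The weights of untreated units play no role. Adding the equality constraints gives **exact balance**:

$$\sum_{i\in g}(T_iw_i-1)y_i=0\qquad\text{for all }y\in V_g. \tag{1.7}$$

#### Dual Problem

Let $\hat G_l=\sum_{i\in I_l}T_i\phi_i\phi_i^\top$. If these matrices are invertible, Lagrange multipliers for the equality constraints give

$$w_j=q_j+\phi_j^\top\hat G_{l+1}^{-1}\delta_l,\qquad j\in I_{l+1}. \tag{1.8}$$

This is the linear calibration of [DS92]. It solves Problem 1.1 whenever its values lie in $[0,2/\eta]$.

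## 2 Consistency and Learning Rates

Let $\mathbf E_X$ denote expectation given all covariates, and write $\pi_i=\pi(X_i)$. Given the covariates, different folds have independent treatment indicators, and different groups have independent weights.

### Consistency for the Inverse Propensity Score

**Lemma 2.1.** *Let $\mathbf P\in\mathcal P$ and let $g$ be a group. Problem 1.1 is feasible outside an event of negligible conditional probability. Furthermore,*

$$\mathbf E_X\sum_{i\in g}T_i(w_i-1/\pi_i)^2\le C(1+n_gh_g^{2\beta}), \tag{2.1}$$

$$\sum_{i\in g}\big(\mathbf E_X[T_iw_i]-1\big)^2\le Cn_gh_g^{2\beta}. \tag{2.2}$$

**Proof.** Write $n=n_g$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^g$.

**The good event.** Put

$$\Xi=\sum_l\Big(\Big|\sum_{i\in I_l}(T_i-\pi_i)\phi_i\Big|+\Big|\sum_{i\in I_l}(T_i/\pi_i-1)\phi_i\Big|\Big).$$

By (1.4), $\mathbf E_X\Xi^2\le C$. Let $\mathcal E$ be the event that $\Xi\le\log N$ and $\hat G_l\succeq\eta I/(4M)$ for all $l$. We have $\mathbf E_X\hat G_l\succeq\eta I/(2M)$. Hoeffding's inequality, applied entrywise with (1.4), shows that $\mathcal E^c$ has negligible probability.

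**The base weights.** The map $\Pi_l$ fixes $V_g$ and has norm at most $2M$. Each $y\in V_g$ satisfies $|y_i|\le(N^\varepsilon/n)^{1/2}\|y\|$. By (1.5) and $h_g^\beta\le N^{-\varepsilon}$,

$$\|\Pi_l\pi-\pi\|\le C\sqrt n\,h_g^\beta,\qquad \max_i|(\Pi_l\pi-\pi)_i|\le CN^{-\varepsilon/2}. \tag{2.3}$$

Also $\|\Pi_l(T-\pi)\|\le C\Xi$. Hence $\max_i|(\Pi_lT)_i-\pi_i|=o(1)$ on $\mathcal E$.

The constants belong to $V_g$. Therefore $|I_l|\ge n/(2M)$ and $|\sum_{i\in I_l}(T_i-\pi_i)|\le\sqrt n\,\Xi$. On $\mathcal E$ it follows that

$$|1-\mu_l\pi_i|\le C\big(n^{-1/2}\log N+h_g^{\beta_1}\big)\le CN^{-\varepsilon}\log N,$$

and so $|1-\mu_l\pi_i|^{J+1}\le N^{-r}\le h_g^\beta$.

The function $\Gamma_\mu$ is Lipschitz on $[-1,2]^J$, uniformly in $\mu\in[1,1/\eta]$. By (1.6), on $\mathcal E$,

$$\|q-1/\pi\|\le C(\Xi+\sqrt n\,h_g^\beta),\qquad \max_i|q_i-1/\pi_i|=o(1).$$

Next, $\Gamma_\mu$ is affine in each $y_k$, and all its inputs come from different folds. In $\mathbf E_Xq_i$ we may therefore replace every $\Pi_kT$ by $\Pi_k\pi$. The same Lipschitz bound and (2.3) give

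$$\|\mathbf E_Xq-1/\pi\|\le C\sqrt n\,h_g^\beta. \tag{2.4}$$

**The correction.** We have $|\delta_l|\le\Xi+\|q-1/\pi\|$. On $\mathcal E$, the vector of corrections in (1.8) thus has norm at most $C(\Xi+\sqrt n h_g^\beta)$. By (1.4) its entries are $O(N^{-\varepsilon/2}\log N)$. So (1.8) lies in $[0,2/\eta]$ and solves Problem 1.1 on $\mathcal E$. Since the weights are always bounded, (2.1) follows.

**The mean.** Define $\tilde w_j$ by (1.8), with the correction set to zero unless $\hat G_{l+1}\succeq\eta I/(4M)$. Then $T_j\tilde w_j=T_jw_j$ on $\mathcal E$, and both are bounded by a power of $N$. Their means differ negligibly.

Given the covariates, $q_j$ is independent of $T_j$, and $\delta_l$ is independent of fold $l+1$. Hence, for $j\in I_{l+1}$,

$$|\mathbf E_X[T_j\tilde w_j]-1|\le|\pi_j\mathbf E_Xq_j-1|+C|\phi_j|\,|\mathbf E_X\delta_l|,\qquad \mathbf E_X\delta_l=\sum_{i\in I_l}(1-\pi_i\mathbf E_Xq_i)\phi_i .$$

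Square, sum over $j$, and use (1.4) and (2.4). This proves (2.2). □

### Learning Rates for the Imbalance

Write $\operatorname{Imb}(f)=\sum_{i=1}^N(T_iw_i-1)f(X_i)$.

**Proposition 2.2.** *Let $\mathbf P\in\mathcal P$, and let $f$ lie in a fixed Hölder ball of order $u\le r$. Put $b_u=Nh^{u+\beta}+\ell_N$. With constants that may depend on the ball,*

$$|\mathbf E_X\operatorname{Imb}(f)|\le Cb_u,\qquad \mathbf E_X\operatorname{Imb}(f)^2\le C(Nh^{2u}+b_u^2), \tag{2.5}$$

$$\mathbf E_X\frac1N\sum_{i=1}^NT_i(w_i-1/\pi_i)^2\le C(N^{-\nu}+h^{2\beta}). \tag{2.6}$$

*If $X$ has a density in $[\eta,1/\eta]$, then $\ell_N$ may be replaced by $1$ outside an event of negligible probability.*

**Proof.** In each group let $e$ be the residual of $(f(X_i))_{i\in g}$ after orthogonal projection on $V_g$. By (1.5), $\|e\|^2\le Cn_gh_g^{2u}$. By (1.7), outside an event of negligible probability, the group contributes

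$$\sum_{i\in g}(T_iw_i-1)e_i=\sum_{i\in g}(T_i/\pi_i-1)e_i+\sum_{i\in g}T_i(w_i-1/\pi_i)e_i . \tag{2.7}$$

By (2.2) and the Cauchy–Schwarz inequality, the conditional mean of (2.7) is $O(n_gh_g^{u+\beta})$. Use independence for the first sum on the right and (2.1) for the second. The conditional second moment is then at most

$$C\big(n_gh_g^{2u}+(n_gh_g^{u+\beta})^2\big).$$

Add means and variances over the groups and apply (1.3). Ungrouped units contribute at most $C\ell_N$. This proves (2.5). The bound (2.6) follows from (2.1), (1.2) and Lemma 1.1. The last claim follows from the last claim of Lemma 1.1. □

## 3 Asymptotic Normality and the Gaussian Bridge

### The Berry–Esseen Bound

**Plan of proof.** The weights use no outcomes. Given covariates and treatments, the outcome noise is therefore a sum of independent terms. Replacing it by a normal variable turns a distribution function into the mean of a smooth function. The imbalance then enters only through its conditional mean and its second moment.

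**Proof of Theorem 1.1(a).** From $h^{-d}\asymp N^{1-\nu}$ and $\nu\le\rho$ we get

$$\sqrt N h^{\alpha+\beta}+h^{2\alpha}+h^{2\beta}+N^{-1/2}+\ell_N/\sqrt N\le CN^{-\nu}. \tag{3.1}$$

For $\nu<1/2$ the last term is covered by (1.2). For $\nu=1/2$ we replace $\ell_N$ by $1$, as Proposition 2.2 allows. The exceptional event is harmless, because all variables below are bounded by powers of $N$.

We decompose $\sqrt N(\hat F_\nu(t)-F(t))=R_1+R_2+R_3$, where

$$R_1=\frac1{\sqrt N}\sum_iT_iw_i\big(\mathbf 1_{\{Y_i\le t\}}-F_t(X_i)\big),\qquad R_2=\frac{\operatorname{Imb}(F_t)}{\sqrt N},\qquad R_3=\frac1{\sqrt N}\sum_i\big(F_t(X_i)-F(t)\big).$$

**Analysis of $R_1$.** Put $f=F_t(1-F_t)/\pi$. This function lies in a fixed Hölder ball of order $\alpha\wedge\beta$. Given all $(X_i,T_i)$, the variance of $R_1$ is

$$\hat v=\frac1N\sum_iT_iw_i^2\pi_if(X_i).$$

Expanding $w_i^2$ around $1/\pi_i$ gives

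$$\hat v=\frac1N\sum_iT_i(w_i-1/\pi_i)^2\pi_if(X_i)+\frac2N\operatorname{Imb}(f)+\frac1N\sum_i(2-T_i/\pi_i)f(X_i).$$

The last term averages bounded independent variables with mean $v=v(t)$. Since $h^{(\alpha\wedge\beta)+\beta}\le h^{2\alpha}+h^{2\beta}$, Proposition 2.2 and (3.1) yield

$$\mathbf E|\hat v-v|\le CN^{-\nu}.$$

In particular $\mathbf P[\hat v<\eta/2]\le CN^{-\nu}$.

We use the Berry–Esseen theorem in the following form. A sum of independent centered terms, bounded by $b$ and with total variance $s^2$, is within Kolmogorov distance $Cb/s$ of $\mathcal N(0,s^2)$. On $\{\hat v\ge\eta/2\}$, the conditional law of $R_1$ is thus within $C(N^{-1/2}+|\hat v-v|)$ of $\mathcal N(0,v)$. With $\Phi_v(z)=\Phi(z/\sqrt v)$ we obtain, uniformly in $z$,

$$\mathbf P[R_1+R_2+R_3\le z]=\mathbf E\,\Phi_v(z-R_2-R_3)+O(N^{-\nu}).$$

**Analysis of $R_2$.** The first three derivatives of $\Phi_v$ are bounded, because $v\ge\eta$. The term $R_3$ is a function of the covariates. Taylor's formula, (2.5) and (3.1) give

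$$\big|\mathbf E\,\Phi_v(z-R_2-R_3)-\mathbf E\,\Phi_v(z-R_3)\big|\le C\big(\mathbf E|\mathbf E_XR_2|+\mathbf ER_2^2\big)\le CN^{-\nu}.$$

**Analysis of $R_3$.** Replace the summands of $R_3$, one at a time, by centered normal variables with the same variance. By a third-order Taylor expansion, each replacement changes $\mathbf E\,\Phi_v(z-R_3)$ by $O(N^{-3/2})$. After all replacements the value is $\Phi(z/\sigma(t))$.

**Conclusion.** The three errors add up to $O(N^{-\nu})$. □

### Gaussian Bridge

We need a standard consequence of symmetrization.

**Lemma 3.1.** *Let $Z_j$ be finitely many independent, bounded, right-continuous processes on $\mathbb R$. Suppose that their total variations add up to at most a constant $V\ge2$. Then*

$$\mathbf E\sup_t\Big|\sum_j(Z_j(t)-\mathbf EZ_j(t))\Big|\le2+C\sqrt{\log V}\Big(\mathbf E\sup_t\sum_jZ_j(t)^2\Big)^{1/2}.$$

**Proof.** The left side is at most $2\mathbf E\sup_t|\sum_j\epsilon_jZ_j(t)|$, with independent fair signs $\epsilon_j$. Fix the paths. Divide $\mathbb R$ according to the integer part of their summed variation on $(-\infty,t]$. This gives at most $V+1$ sets, and on each of them the signed sum varies by at most $1$. Choose one point in each set and apply the maximal inequality for finitely many sub-Gaussian variables. □

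**Proof of Theorem 1.2(a).** For $\nu\le\rho^*$, (1.2) gives

$$h^{2\alpha}+h^{2\beta}+b_\alpha^2/N\le CN^{-\nu}.$$

We have

$$N(\hat F_\nu(t)-\bar\xi_t)=\operatorname{Imb}(F_t)+\sum_iT_i(w_i-1/\pi_i)\big(\mathbf 1_{\{Y_i\le t\}}-F_t(X_i)\big). \tag{3.2}$$

Given all $(X_i,T_i)$, the last sum has independent centered terms. Proposition 2.2 therefore proves the bound on $\Delta^2$.

For the supremum, use (2.7) with the residuals $e_i(t)$ of $F_t$. These are linear combinations of the monotone functions $t\mapsto F_t(X_j)$, with coefficients bounded by $1$. So we may apply Lemma 3.1 with $V=N^C$ three times.

- Given the covariates, apply it to the processes $(T_i/\pi_i-1)e_i(t)$. Their sum of squares is at most $C(Nh^{2\alpha}+\ell_N)$.
- Given the covariates, apply it to the group sums $\sum_{i\in g}T_i(w_i-1/\pi_i)e_i(t)$. By (2.1), the expected supremum of their sum of squares is at most $C(Nh^{2\alpha}+b_\alpha^2)$. By (2.2), their means add up to $O(b_\alpha)$, uniformly in $t$.
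- Given covariates and treatments, apply it to the terms of the last sum in (3.2), and use (2.6).

Each part is at most $CN^{(1-\nu)/2}\sqrt{\log N}$. Ungrouped units add $C\ell_N$, and infeasible groups contribute negligibly. This proves the second bound.

Finally, $\xi_t$ is a signed sum of three bounded, right-continuous, monotone processes. Such processes satisfy the central limit theorem in $\ell^\infty(\mathbb R)$ [vdVW96, Example 2.11.16]. The Gaussian limit follows. □

### Application to Plug In Estimators

Because the weights are non-negative, the rate carries over to quantiles.

**Corollary 3.2.** *Fix $\nu$ and a law as in Theorem 1.1(a). Suppose that near $t_0$ the function $F$ has a positive Lipschitz derivative and $v(t)\ge\eta$. Put $p_0=F(t_0)$ and $\hat t=\inf\{t:\hat F_\nu(t)\ge p_0\}$. Then $\sqrt N F'(t_0)(\hat t-t_0)/\sigma(t_0)$ is within Kolmogorov distance $O(N^{-\nu})$ of $\mathcal N(0,1)$.*

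**Proof.** Let $|z|\le\log N$ and $t=t_0+z\sigma(t_0)/(\sqrt NF'(t_0))$. Then

$$\mathbf P[\hat t\le t]=\mathbf P[\hat F_\nu(t)\ge p_0]=\Phi\big(\sqrt N(F(t)-p_0)/\sigma(t)\big)+O(N^{-\nu}).$$

We have $|\sigma^2(t)-\sigma^2(t_0)|\le C\mathbf E|\xi_t-\xi_{t_0}|\le C|F(t)-p_0|$. So the argument of $\Phi$ is $z+O(z^2/\sqrt N)$, which changes $\Phi(z)$ by $O(N^{-1/2})$. Monotonicity covers $|z|>\log N$. □

**Takeaways.** In the distance $D$, the bias $\sqrt Nh^{\alpha+\beta}$ competes with the excess variance $1/(Nh^d)$. In $\Delta^2$, the squared bias does. This accounts for the different denominators in $\rho$ and $\rho^*$.

## 4 Lower Bounds

**Plan of proof.** We hide a random sign in the law of the data. An estimator close to the efficient normal law would predict this sign with a certain quadratic risk. We show that this risk is slightly below the Bayes risk. The random bumps follow [RTLV09]. Here they are combined with a shift of order $N^{-1/2}$, and the risks are compared to second order.

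### 4.1 Hidden Bumps

Let $\chi$ be smooth with compact support in $(0,1)^d$, odd under $x_1\mapsto1-x_1$, and with $\int\chi^2=1$. Then $1$, $\chi$ and $\chi^2-1$ are orthogonal.

Divide the cube into $K\le N$ congruent cubic cells. On cell $j$, let $u$ be $\lambda_j$ times $\chi$ in the rescaled coordinates. Here $\lambda_1,\dots,\lambda_K$ and $\omega$ are independent fair signs. Take $X$ uniform, $Y\in\{t,t+1\}$, and

$$\pi=\tfrac12(1+bu),\qquad F_t=\tfrac12(1+\omega\theta+a_\omega u). \tag{4.1}$$

We use two versions, with $a,b\ge0$:

$$\text{(A)}\quad a_\omega=-\omega a,\qquad\qquad\text{(B)}\quad a_\omega=a\ \text{ and }\ b=0.$$

These laws lie in $\mathcal P_t$ if $\theta$, $aK^{\alpha/d}$ and $bK^{\beta/d}$ are small enough. The target is $F(t)=(1+\omega\theta)/2$.

An observation amounts to $(X,\zeta)$, where $\zeta=T(2\cdot\mathbf 1_{\{Y\le t\}}-1)$. In both versions, with $\theta'=\theta-ab$,

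$$\mathbf P[\zeta=0]=\tfrac12,\qquad \mathbf P[\zeta=\pm1]=\tfrac14(1\pm\omega\theta'). \tag{4.2}$$

This law does not depend on the $\lambda_j$. Let $\mathcal R$ be the smallest mean squared error for predicting $\omega$ from the sample. Let $\mathcal R_0$ be the same quantity for $\zeta_1,\dots,\zeta_N$ alone.

**Lemma 4.1.** *There is $c_1>0$ with the following property. If $ab\le\theta\le1/2$ and $(a+b)^2(N/K+\log^2N)\le c_1$, then*

$$\mathcal R\ge\mathcal R_0-C\frac{N^2}{K}\tau^2-\frac CN,\qquad\text{where }\tau=ab+(a+b)^2\theta .$$

**Proof.** **Conditional densities.** Given the signs and $\zeta=z$, the density of $X$ is $1+Au+A'(u^2-1)$. For $z=0$ we have $A=-b$ and $A'=0$. For $z=\pm1$,

$$A=\frac{b(1+z\omega\theta)+za_\omega}{1+z\omega\theta'}=b+za_\omega+O((a+b)\theta),\qquad A'=\frac{za_\omega b}{1+z\omega\theta'}.$$

Write $A_i,A_i'$ for the values at unit $i$. All numbers $A_iA_j$ and $A_i'$ are $O((a+b)^2)$. They change by $O(\tau)$ when $\omega$ changes sign.

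Every cell has conditional probability $1/K$. So the cell labels are independent of the signs and of the $\zeta_i$. By Chernoff's bound, up to negligible probability all cell counts satisfy

$$n_j\le6N/K+\log^2N. \tag{4.3}$$

Condition on the $\zeta_i$ and on labels satisfying (4.3). Given $\omega$, the positions in different cells are independent. In a cell with $n$ points, their rescaled density is

$$Q_\omega=\frac12\sum_{\lambda=\pm1}\prod_{i=1}^n\Big(1+\lambda A_i\chi(x_i)+A_i'\big(\chi(x_i)^2-1\big)\Big).$$

**One cell.** The inequality of arithmetic and geometric means gives $Q_\omega\ge(1-C(a+b)^2)^n\ge1/2$ for small $c_1$.

Expand $Q_\omega$ in the orthogonal products of $1$, $\chi$ and $\chi^2-1$. Only terms with an even number $2l$ of factors $\chi$ survive. If such a term has $l'$ factors $\chi^2-1$, its coefficient is a product of $k=l+l'$ numbers of the form $A_iA_j$ or $A_i'$. For given $k$ there are at most $(k+1)n^{2k}$ terms. Hence

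$$\int\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\int(Q_+-Q_-)^2\le\sum_{k\ge1}(k+1)k^2C^kn^{2k}\tau^2(a+b)^{4(k-1)}\le Cn^2\tau^2 .$$

The last step uses $n(a+b)^2\le6c_1$ with $c_1$ small.

**All cells.** Let $\mathbf Q_\omega$ be the product of the cell densities. Let $s$ be the posterior probability of $\omega=1$ given the $\zeta_i$. Observing the positions lowers the conditional risk by the conditional variance of the new posterior mean. This variance equals

$$4s^2(1-s)^2\int\frac{(\mathbf Q_+-\mathbf Q_-)^2}{s\mathbf Q_++(1-s)\mathbf Q_-}\ \le\ 2\int\big(\sqrt{\mathbf Q_+}-\sqrt{\mathbf Q_-}\big)^2 .$$

Squared Hellinger distances are subadditive over products, and $\mathbf E\sum_jn_j^2\le2N^2/K$. The claim follows. □

### 4.2 The Berry–Esseen Distance

**Proof of Theorem 1.1(b).** Let $D$ be the worst distance of $\hat\psi$ over the laws in $\mathcal P_t$ with uniform $X$. The condition on $\beta$ says that one of the first three terms attains the minimum defining $\rho$. We first treat $\rho<1/2$.

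**Comparison of risks.** For a standard normal $Z$ put

$$\mathcal M(x)=\mathbf E\big(1-\tanh(x^2+xZ)\big)^2.$$

This function is continuously differentiable, with $\mathcal M(0)=1$ and $\mathcal M(\infty)=0$. So there are $x_0,c_0>0$ such that $\mathcal M'\le-c_0$ near $x_0$. Take $\theta=x_0\sqrt{2/N}$, and let $K$ be the largest $d$-th power of an integer with $K\le N^{1-\rho}$.

By (4.2), the posterior mean of $\omega$ given the $\zeta_i$ is $\tanh\big(\operatorname{artanh}(\theta')\sum_i\zeta_i\big)$. Put

$$x'=\theta'\sqrt{N/2}=x_0-ab\sqrt{N/2}.$$

Our choices below keep $x'$ close to $x_0$. Given $\omega=1$, the argument of $\tanh$ has mean and variance $x'^2+O(1/N)$. The loss is a bounded monotone function of this argument. By symmetry and the Berry–Esseen theorem,

$$\mathcal R_0=\mathcal M(x')+O(N^{-1/2}).$$

Now fix a number $\bar\sigma^2$ near $1/2$, and put

$$x=x_0/\sqrt{2\bar\sigma^2},\qquad U=\sqrt N(\hat\psi-\tfrac12)/\bar\sigma .$$

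Under each law (4.1), $U$ is within Kolmogorov distance $D+C|\sigma^2(t)-\bar\sigma^2|$ of $\mathcal N(\omega x,1)$. Predict $\omega$ by $\tanh(xU)$. For fixed $\omega$, the loss is monotone in $U$ and lies in $[0,4]$. Thus

$$\mathcal R\le\mathcal M(x)+4D+C\max|\sigma^2(t)-\bar\sigma^2|,$$

where the maximum runs over the signs. For $x'\le x$ near $x_0$, Lemma 4.1 now gives

$$4D\ge c_0(x-x')-C\Big(\frac NK\big(Na^2b^2+(a+b)^4\big)+\max|\sigma^2(t)-\bar\sigma^2|+N^{-1/2}\Big). \tag{4.4}$$

Below, $\kappa$ is a small constant, and $C$ does not depend on it. In both of the next cases $(a+b)^2N/K\le C\kappa^2$ and $(a+b)\log N\to0$, so Lemma 4.1 applies.

**The case $\rho=\rho_\alpha<1/2$.** Use version (B) with $a=\kappa K^{-\alpha/d}$. Then $a^2\sim\kappa^2N^{-\rho}$ and $x'=x_0$. For all signs,

$$\sigma^2(t)=\tfrac12(1-\theta^2-a^2)+\tfrac14a^2=:\bar\sigma^2 .$$

Hence $x\ge x_0(1+a^2/4)$. By (4.4),

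$$4D\ge\big(c_0x_0\kappa^2/4-C\kappa^4-o(1)\big)N^{-\rho}.$$

**The case $\rho<\min\{1/2,\rho_\alpha\}$.** Now $\rho$ equals the second term in its definition. Use version (A) with

$$a=\kappa K^{-\alpha/d},\qquad b=\kappa^2K^{-\beta/d},\qquad \bar\sigma^2=\tfrac12 .$$

Since $\rho<\rho_\alpha$ and $\rho\le\rho_\beta$,

$$\sqrt N ab\sim\kappa^3N^{-\rho},\qquad a^2=o(N^{-\rho}),\qquad b^2\le(\kappa^4+o(1))N^{-\rho}.$$

Because $\int u=0$,

$$\sigma^2(t)=\frac12\int\frac{1-(\theta-au)^2}{1+bu}+\frac{a^2}4=\frac12+O(\theta^2+a^2+b^2).$$

Here $x-x'=ab\sqrt{N/2}$. By (4.4),

$$4D\ge\big(c_0\kappa^3/\sqrt2-C\kappa^4-o(1)\big)N^{-\rho}.$$

In both cases a small $\kappa$ gives $D\ge cN^{-\rho}$.

The second argument also works for $\alpha+\beta=d/2$, where $\rho=0$. If $\alpha+\beta<d/2$, run it with $\alpha$ increased to $d/2-\beta$. This proves the remark after Theorem 1.2.

**The case $\rho=1/2$.** Here the obstruction is skewness. Put $\sigma_0^2=3/16$ and $\varsigma=1/(2\sigma_0\sqrt N)$. Take $\pi\equiv1$ and $F_t\equiv\frac14\pm\sigma_0/\sqrt N$. Then $U=\sqrt N(\hat\psi-\frac14)/\sigma_0$ is within distance $D$ of

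$$\mathcal N(\pm1,\ 1\pm\varsigma-1/N).$$

We compare this Gaussian pair with the pair of laws of the $N$ Bernoulli outcomes. For densities $p_\pm$, with $\Lambda=\log(p_+/p_-)$, and for $y\in\mathbb R$, let

$$\mathcal R(y)=\inf_{0\le f\le1}\Big\{e^{y/2}\int(1-f)^2p_++e^{-y/2}\int f^2p_-\Big\}=\int\frac{\sqrt{p_+p_-}}{2\cosh((\Lambda+y)/2)}.$$

For the Gaussian pair, the optimal $f$ is a logistic function of a quadratic, so it has at most two monotone pieces. Applying it to $U$ gives

$$\mathcal R^{\rm Ber}(y)\le\mathcal R^{\rm Gau}(y)+C_yD. \tag{4.5}$$

The function $1/\cosh(x/2)$ is the characteristic function of a hyperbolic secant density $k$. This density is even, positive and exponentially decaying. With $\Psi(z)=\int\sqrt{p_+p_-}\,e^{z\Lambda}$,

$$\mathcal R(y)=\frac12\int e^{isy}\,\Psi(is)\,k(s)\,ds.$$

We compute the cumulants of $\Lambda$ under the probability density proportional to $\sqrt{p_+p_-}$.

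- For the Bernoulli pair, $\Lambda$ is a constant plus $(2/(\sigma_0\sqrt N))(1+O(1/N))$ times a binomial count with success probability $\frac14+O(1/N)$.
- For the Gaussian pair, $\Lambda$ is a constant plus $(2+O(1/N))Z+(\varsigma+O(1/N))Z^2$, with $Z$ standard normal.

The second cumulant is $4+O(1/N)$ in both cases. The third is $j\varsigma+O(1/N)$, with $j=8$ and $j=24$ respectively. In both cases the fourth derivative of $\log\Psi$ is $O(1/N)$ for $|z|\le\log^2N$. Since $\Psi(\pm\frac12)=1$, in this range

$$\log\Psi(z)=\big(z^2-\tfrac14\big)\big(2+j\varsigma z/6\big)+O\big((1+|z|)^4/N\big).$$

The range $|s|>\log^2N$ contributes negligibly to $\mathcal R(y)$, because $|\Psi(is)|\le1$. Therefore $\sqrt N(\mathcal R^{\rm Ber}(y)-\mathcal R^{\rm Gau}(y))$ converges to a fixed nonzero multiple of

$$\int s\sin(sy)\big(s^2+\tfrac14\big)e^{-2s^2}k(s)\,ds.$$

This integral is odd in $y$ and has nonzero derivative at $0$. Choose $y$ so that the limit is positive. Then (4.5) gives $D\ge cN^{-1/2}$. □

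### 4.3 The Linearization Remainder

**Proof of Theorem 1.2(b).** Let $\Delta^2$ be the worst remainder of $\hat\psi$ over the laws in $\mathcal P_t$ with uniform $X$. Let $K$ be the largest $d$-th power of an integer with $K\le N^{1-\rho^*}$. Again $\kappa$ is a small constant.

**The cases $\rho^*=\rho_\alpha$ and $\rho^*=\rho_\beta$.** Take $\theta=0$. In the first case use version (B) with $a=\kappa K^{-\alpha/d}$. In the second take $a=0$ and $b=\kappa K^{-\beta/d}$. In both cases $e=a+b$ satisfies $e^2\sim\kappa^2K/N$.

Let $\mathbf P_0$ be the law with $a=b=\theta=0$. Relative to it, an observation in cell $j$ has likelihood ratio

$$1+\lambda_je\chi\zeta\qquad\text{or}\qquad 1+\lambda_je\chi(2T-1),$$

respectively. The part of $\xi_t$ that depends on $\lambda_j$ is

$$\lambda_je\,\frac{(1-2T)\chi}{2}\qquad\text{or}\qquad-\lambda_je\,\frac{\zeta\chi}{1-e^2\chi^2}.$$

Thus $N\bar\xi_t$ is a statistic plus $e\sum_j\lambda_jS_j$, where $S_j$ is an observable sum over cell $j$.

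Condition on cell labels satisfying (4.3). Under $\mathbf P_0$, the terms of $S_j$ are independent, centered and bounded, with variance bounded below. Comparing second and fourth moments gives $\mathbf E_0|S_j|\ge c\sqrt{n_j}$.

Let $Q_\pm$ now be the likelihood ratio of cell $j$ for $\lambda_j=\pm1$, and let $\bar Q=(Q_++Q_-)/2$. We have $Q_+Q_-\ge(1-Ce^2)^{n_j}\ge1/2$ and $\mathbf E_0\bar Q=1$. By the Cauchy–Schwarz inequality,

$$\mathbf E\big[S_j^2\,\mathbf{Var}(\lambda_j\mid\text{data})\big]=\mathbf E_0\Big[\frac{S_j^2Q_+Q_-}{\bar Q}\Big]\ge\tfrac12(\mathbf E_0|S_j|)^2\ge cn_j .$$

The signs are independent under the posterior. Hence

$$\Delta^2\ge N\,\mathbf E\,\mathbf{Var}(\bar\xi_t\mid\text{data})\ge ce^2\ge cN^{-\rho^*}.$$

**The case $\rho^*<\min\{\rho_\alpha,\rho_\beta\}$.** Use version (A) with $a=\kappa K^{-\alpha/d}$, $b=\kappa K^{-\beta/d}$ and $\theta=ab$. Then

$$a^2+b^2=o(N^{-\rho^*}),\qquad Na^2b^2\sim\kappa^4N^{-\rho^*},\qquad N^2a^2b^2/K\sim\kappa^4 .$$

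Here $\theta'=0$, so $\mathcal R_0=1$. For small $\kappa$, Lemma 4.1 gives $\mathcal R\ge1/2$.

Under each law (4.1), the variable $\xi_t-\frac12-\zeta$ is $O(a+b)$ and has mean $\omega ab/2$. Predict $\omega$ by

$$\frac2{ab}\Big(\hat\psi-\frac12-\frac1N\sum_i\zeta_i\Big).$$

This yields

$$\frac12\le\mathcal R\le C\,\frac{\Delta^2+(a+b)^2}{Na^2b^2}.$$

Hence $\Delta^2\ge cN^{-\rho^*}$. □

**Takeaways.** Three effects limit the approach to the efficient normal law. Fine-scale confounding moves the target almost unseen. Fine-scale outcome structure lowers the efficiency bound before it can be learned. Skewness prevents any rate faster than $N^{-1/2}$.

## Bibliography

[CNS23] V. Chernozhukov, W. K. Newey and R. Singh. A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*, 110(1):257–264, 2023.

[Cyt26] M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026.

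[DS92] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382, 1992.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2):335–373, 2004.

[GH00] G. Golubev and W. Härdle. Second order minimax estimation in partial linear models. *Mathematical Methods of Statistics*, 9:160–175, 2000.

[Hah98] J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2):315–331, 1998.

[IL05] H. Ichimura and O. Linton. Asymptotic expansions for some semiparametric program evaluation estimators. In *Identification and Inference for Econometric Models*. Cambridge University Press, 2005.

[LMNR17] L. Liu, R. Mukherjee, W. K. Newey and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

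[NR18] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[Rob95] P. M. Robinson. The normal approximation for semiparametric averaged derivatives. *Econometrica*, 63(3):667–680, 1995.

[RTLV09] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

[SBBP24] Z. Shi, C. Bhattacharjee, K. Balasubramanian and W. Polonik. Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv preprint, 2024.

[Sch23] I. Scheffel. *Solving missing survival times with entropy balancing weights.* Manuscript, Universität Stuttgart, February 2023.

[vdVW96] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[WZ19] Y. Wang and J. R. Zubizarreta. Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, asz050, 2019.
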